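\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cco}{\overline{\operatorname{conv}}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{Dimension-free smoothing for vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every $1$-Lipschitz map $F:\R^n\to\R^m$ is within distance $\delta$ of a smooth map $H$ with two properties. At every point, the Jacobian of $H$ is within $\varepsilon$ of the convex hull of the Jacobians of $F$ on the surrounding $\delta$-ball. Moreover, this Jacobian is Lipschitz with constant at most $(2m/\varepsilon)^{O(m/\varepsilon^2)}/\delta$, independently of $n$. Convolution has the first property but loses a factor $\sqrt n$, while componentwise Moreau or Lasry--Lions regularization lacks it. One map $H$ serves all ordering cones: it satisfies the vector descent lemma, and its stationary points are approximately stationary for $F$. A variant also retains cone convexity up to an error $\varepsilon|y-x|$. The construction is a conditional gradient iteration in a space of maps. It is an existence result and does not give an efficient way to evaluate $H$. We also show that the dependence on $\varepsilon$ cannot be a polynomial of fixed degree: for each $k$ there is an $m$ for which the best constant is at least $\varepsilon^{-k}/\delta$, up to logarithmic factors. For $m=1$, no dependence on $\varepsilon$ is needed.
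\end{abstract}

\section{Introduction}

Let $C\subseteq\R^m$ be a closed, convex and pointed cone with nonempty interior. We write $y\preceq_C y'$ when $y'-y\in C$, and $y\prec_C y'$ when $y'-y\in{\rm int}(C)$. Our subject is the problem
\begin{equation}\label{vop}
	{\min}_C\ F(x)\quad\text{s.t.}\quad x\in\Omega,
\end{equation}
where $F:\R^n\to\R^m$ is Lipschitz and $\Omega$ is compact and convex, with diameter $D>0$. We have in mind a few objectives and very many variables.

Descent methods for \eqref{vop} work with the Jacobian of the objective and do not fix a scalarization beforehand. Steepest descent was developed for the orthant in \cite{FS} and for general cones in \cite{GS}. The conditional gradient method followed the same route in \cite{AFP} and \cite{CYZ}. In the latter paper, Chen, Yang and Zhao base the adaptive step size on the condition
\[
	{\rm(A)}\qquad \tfrac L2|\cdot|^2e-F\ \text{ is $C$-convex},
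\]
where $e\in{\rm int}(C)$. They ask how (A) is related to Lipschitz continuity of the Jacobian when $C$ is not the orthant, and they propose to free vector methods from the Lipschitz assumption.

In scalar optimization, smoothing removes that assumption. The Moreau envelope \cite{M} for convex functions, and the Lasry--Lions envelope \cite{LL,AA} in general, approximate a $1$-Lipschitz function within $\delta$ by a function with $O(1/\delta)$-Lipschitz gradient. The constant does not involve $n$. The new gradient is also an average of nearby old gradients, so that no spurious stationary points arise. Optimal scalar smoothings of sublinear functions are described in \cite{SG}.

For maps, the two standard constructions each keep only one of these features. Convolution averages Jacobians, but its constant is of order $\sqrt n/\delta$ \cite{DBW}, and no choice of kernel avoids this \cite[Proposition V.2]{PPTG}. Regularizing each component separately is dimension-free, but different rows of the Jacobian are then averaged with different weights. This is acceptable for the orthant, whose order compares one row at a time. It is not acceptable for the second-order or the semidefinite cone, whose orders couple the rows in every basis. The property that is lost is a form of the Jacobian consistency used in smoothing Newton methods \cite{CQS}. Blondel and Roulet \cite[Section 13.1.3]{BR} describe smoothing of vector-valued functions by Moreau envelopes as an open area. Smooth approximation of Lipschitz maps in infinite dimensions is studied in \cite{HJ}, where the aim is not a uniform bound on second derivatives. We are thus led to the following question.

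\emph{Can a Lipschitz map be smoothed with a constant independent of the number of variables, in such a way that the whole Jacobian remains close to an average of nearby Jacobians?}

The purpose of this paper is to answer this question affirmatively (Theorem \ref{main}). To our knowledge the result is new for every $m\ge2$. The idea is that a single linear inequality on the Jacobian involves only $m$ directions in $\R^n$, so it can be enforced by averaging along those directions. A conditional gradient iteration, run at all points simultaneously, selects the inequality to enforce next. Its number of steps does not depend on $n$.

The smoothed map satisfies (A) for every cone. The method of \cite{CYZ}, applied to it, therefore finds approximately stationary points of nonsmooth problems in a number of iterations independent of $n$ (Theorem \ref{condg}). One can also arrange that $C$-convexity of $F$, or the descent inequality given by (A), is inherited up to a small first-order error (Corollary \ref{order}).

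The constant grows exponentially in $m/\varepsilon^2$, where $\varepsilon$ is the error allowed in the Jacobian. We do not know its true order. However, Theorem \ref{lower} excludes every bound of the form $c(m)\varepsilon^{-k}$ with $k$ independent of $m$. It also shows that $\varepsilon=0$ is impossible for $m=4$.

The paper is organized as follows. Section 2 collects notation and the scalar regularization. Section 3 presents the smoothing scheme. Section 4 analyzes it, applies it to \eqref{vop} and proves the lower bound. Section 5 lists what remains open.

\section{Preliminaries}

We use the Euclidean norm $|\cdot|$ for vectors, and the Frobenius norm $\|\cdot\|$ and inner product for matrices. The $i$-th row of a matrix $A$ is $A_i$. The Jacobian of a $1$-Lipschitz map $F$ exists almost everywhere and satisfies $\|JF\|\le\sqrt m$. The letter $c$ denotes positive absolute constants.

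\begin{definition}\label{gold}
	(cf. \cite{G,Cl}) The \emph{Goldstein Jacobian} of a Lipschitz map $F$ is
	\[
		\partial_\delta F(x)=\cco\{JF(z):\ |z-x|<\delta,\ F\text{ is differentiable at }z\}.
	\]
\end{definition}

At a point of differentiability, the Jacobians of the mollifications of $F$ converge to $JF$. Hence a null set of points $z$ may be discarded in this definition.

We scale $e\in{\rm int}(C)$ so that
\begin{equation}\label{unit}
	-|y|e\preceq_C y\preceq_C|y|e,\qquad\forall y\in\R^m,
\end{equation}
and put $\varphi_C(y)=\min\{t:y\preceq_C te\}$. This is the oriented distance to $-C$ in the norm whose unit ball is the order interval $[-e,e]$. By \eqref{unit}, it is $1$-Lipschitz for $|\cdot|$. For a differentiable map $H$, let
\[
	v_H(x)=\min_{s\in\Omega}\varphi_C\big(JH(x)(s-x)\big)\le0,\qquad x\in\Omega.
\]
The point $x$ is stationary for $H$ exactly when $v_H(x)=0$ \cite{CYZ}. If $JH$ is $L$-Lipschitz, Taylor's formula and \eqref{unit} give
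\begin{equation}\label{descent}
	H(y)-H(x)\preceq_C JH(x)(y-x)+\tfrac L2|y-x|^2e .
\end{equation}
This is the first-order form of (A). So a Lipschitz Jacobian implies (A) for every cone.

\begin{example}
	Let $F(x)=(|x|,2|x|)^\top$ on $\R$. All its Jacobians lie on the line spanned by $(1,2)^\top$. Replace each component by its Moreau envelope with parameter $s$. The derivative at $x=s$ is then $(1,1)^\top$, which is at distance $1/\sqrt5$ from that line however small $s$ is.
\end{example}

The next lemma is the Lasry--Lions regularization \cite{LL,AA}. We recall its proof to fix the constants.

\begin{lemma}\label{ll}
	Let $f:\R^n\to\R$ be $M$-Lipschitz and let $s>0$. There is a function $f^s$ with $(1/s)$-Lipschitz gradient such that $|f^s-f|\le sM^2$ and $\nabla f^s(x)\in\partial_{7sM}f(x)$ for all $x$.
\end{lemma}
\begin{proof}
	Put
	\[
		g(z)=\inf_b\Big\{f(z+b)+\frac{|b|^2}{4s}\Big\},\qquad f^s(x)=\sup_a\Big\{g(x+a)-\frac{|a|^2}{2s}\Big\}.
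	\]
	The function $g$ is $M$-Lipschitz, $f-sM^2\le g\le f$, and $g\le f^s\le g+sM^2/2$. Clearly $f^s+|\cdot|^2/(2s)$ is convex. Also,
	\[
		f^s(x)-\frac{|x|^2}{2s}=\sup_z\Big\{g(z)-\frac{|z|^2}{4s}-\frac{|z-2x|^2}{4s}\Big\}
	\]
	is concave, being a partial supremum of a jointly concave function. Hence $\nabla f^s$ is $(1/s)$-Lipschitz.

	The two extrema may be restricted to $|b|\le4sM$ and $|a|\le2sM$. For any $d$ and all small $t>0$, it follows that
	\[
		f^s(x+td)-f^s(x)\le\sup_{|w|\le6sM}\big(f(x+w+td)-f(x+w)\big)\le t\max_{p\in\partial_{7sM}f(x)}\langle p,d\rangle .
	\]
	Separation gives the last assertion.
\end{proof}

For a map $F$, we denote by $F^s$ the map with components $(F_i)^s$.

\section{A conditional gradient scheme for smoothing}

In this section, $F:\R^n\to\R^m$ is $1$-Lipschitz and continuously differentiable. We first build a merit function, then solve its linearized subproblem, and finally state the scheme.

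The distance from a matrix to $\partial_\delta F(x)$ can change abruptly with $x$, so we replace it by a smooth substitute. For a finitely supported probability measure $\pi$ on $\R^n$, let $B_\pi=\int JF\,d\pi$ and $y_\pi=\int z\,d\pi(z)$. Define
\[
	\Theta(x,A)=\inf_\pi\ \frac12\Big\{\|A-B_\pi\|^2+|x-y_\pi|^2+\int|x-z|^2d\pi(z)\Big\}.
\]

\begin{proposition}\label{merit}
	The following statements hold.
	\begin{enumerate}
		\item[(i)] $\Theta(x,\cdot)$ is convex and differentiable, $\|\nabla_A\Theta(x,A)\|\le\|A\|+\sqrt m$, and
		\[
			\|\nabla_A\Theta(x,A)-\nabla_A\Theta(x',A')\|\le\|A-A'\|+2|x-x'|.
		\]
		\item[(ii)] If $B\in\partial_rF(x)$, then $\Theta(x,B)\le r^2$.
		\item[(iii)] If $\varepsilon\in(0,1)$ and $\Theta(x,A)\le\varepsilon^2/8$, then $\dist(A,\partial_{\sqrt m}F(x))\le\varepsilon$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	(i) The function $q(B,y)=\inf\{\frac12\int|z|^2d\pi:B_\pi=B,\ y_\pi=y\}$ is proper, convex and nonnegative. Expanding the squares gives
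	\[
		\Theta(x,A)=\inf_{B,y}\Big\{q(B,y)+\tfrac12\|A-B\|^2+\tfrac12|2x-y|^2\Big\}-|x|^2 .
	\]
	The infimum is the Moreau envelope of the closure of $q$, evaluated at $(A,2x)$. This envelope is convex and has a $1$-Lipschitz gradient. Its gradient in $A$ is $A-B$, where $B$ is the first part of the proximal point, and $\|B\|\le\sqrt m$.

	(ii) If $B=B_\pi$ with $\pi$ supported in the $r$-ball around $x$, use this $\pi$. The general case follows by continuity.

	(iii) Let $\sigma>\Theta(x,A)$ and choose $\pi$ with value below $\sigma$. Then $\|A-B_\pi\|\le\sqrt{2\sigma}$, and $\pi$ gives mass at most $2\sigma/m$ to $\{z:|z-x|\ge\sqrt m\}$. Moving this mass to $x$ changes $B_\pi$ by at most $4\sigma$ and produces an element of $\partial_{\sqrt m}F(x)$. Letting $\sigma$ decrease to $\varepsilon^2/8$, we get the bound $\varepsilon/2+\varepsilon^2/2\le\varepsilon$.
\end{proof}

The next proposition plays the role of the linear minimization oracle. It enforces one linear inequality at each point, and the inequality may vary with the point. Controlling a map into $\R^m$ by the divergence theorem on $m$-dimensional pieces is a device familiar from the differentiability theory of Lipschitz maps \cite{LPT}.

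\begin{proposition}\label{oracle}
	Let $\eta\in(0,1)$ and $\ell\ge1$. Let $T:\R^n\to\R^{m\times n}$ be $\ell$-Lipschitz with $\|T\|\le3\sqrt m$. Then there is a differentiable map $G:\R^n\to\R^m$ such that
	\begin{enumerate}
		\item[(i)] $|G-F|\le\eta$, $\|JG\|\le2\sqrt m$ and $\Lip(JG)\le 28\cdot12^3\,m^4\eta^{-3}\ell$;
		\item[(ii)] for each $x$ there is $B(x)\in\partial_\eta F(x)$ with $\langle T(x),JG(x)-B(x)\rangle\le\eta$.
	\end{enumerate}
\end{proposition}
\begin{proof}
	Choose
	\[
		\alpha=\frac{\eta}{12m},\qquad t=\frac{\alpha}{\ell\sqrt m},\qquad s=\alpha t,\qquad s'=\frac{\alpha s}{28}.
	\]
	Let $\omega$ be uniformly distributed on $[-1,1]^m$, and set $y=y(x,\omega)=x+tT(x)^\top\omega$. Then $|y-x|\le3mt<\eta$, and $x\mapsto y-x$ is $\alpha$-Lipschitz. Define
	\[
		\widetilde G(x)=\E\,F^s(y),\qquad A(x)=\E\,JF^s(y),\qquad B(x)=\E\,JF(y),\qquad G=\widetilde G^{s'}.
	\]
	Note that $B(x)\in\partial_\eta F(x)$.

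	We first compare $JG$ with $A$. By Lemma \ref{ll}, $\nabla F_i^s$ is bounded by $1$ and is $(1/s)$-Lipschitz. Therefore $\widetilde G_i$ is $2$-Lipschitz, $|A_i|\le1$, and $A_i$ is $(2/s)$-Lipschitz. Taylor's formula for $F_i^s$ gives
	\[
		|\widetilde G_i(z+d)-\widetilde G_i(z)-\langle A_i(z),d\rangle|\le\alpha|d|+2|d|^2/s .
	\]
	Thus $|\nabla\widetilde G_i(z)-A_i(z)|\le\alpha$ wherever the gradient exists. Since $\nabla G_i(x)\in\partial_{14s'}\widetilde G_i(x)$, we obtain
	\begin{equation}\label{GA}
		|\nabla G_i(x)-A_i(x)|\le\alpha+28s'/s=2\alpha .
	\end{equation}
	In particular, $\|JG\|\le2\sqrt m$. Lemma \ref{ll} also yields
	\[
		|G-F|\le\sqrt m\,(4s'+s+3mt)\le5m\alpha\le\eta,\qquad \Lip(JG)\le\frac{\sqrt m}{s'}=\frac{28m\ell}{\alpha^3}.
	\]
	This proves (i).

	We next compare $A$ with $B$. Let $\Phi=F^s-F$, so that $|\Phi_i|\le s$. For fixed $x$,
	\[
		\frac{\partial}{\partial\omega_i}\Phi_i(y)=t\langle\nabla\Phi_i(y),T_i(x)\rangle .
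	\]
	Integrating over the cube and summing over $i$, we find
	\[
		\langle T(x),A(x)-B(x)\rangle=\frac1{2t}\sum_{i=1}^m\E\big[\Phi_i(y)|_{\omega_i=1}-\Phi_i(y)|_{\omega_i=-1}\big]\le\frac{ms}t=m\alpha .
	\]
	Together with \eqref{GA}, this gives $\langle T,JG-B\rangle\le6m\alpha+m\alpha\le\eta$.
\end{proof}

We can now state the scheme.

\medskip
\noindent\textbf{Smoothing algorithm.}
\begin{description}
	\item[Step 0] Given $\varepsilon\in(0,1)$, set $\eta=\varepsilon^2/32$, $N=\lceil512m/\varepsilon^2\rceil$ and $k=0$. Let $H^0$ be the map of Proposition \ref{oracle} for $T=0$ and $\ell=1$.
	\item[Step 1] If $k=N$, return $H^k$.
	\item[Step 2] Set $T^k(x)=\nabla_A\Theta(x,JH^k(x))$ and $\ell_k=\Lip(JH^k)+2$.
	\item[Step 3] Let $G^k$ be the map of Proposition \ref{oracle} for $T^k$ and $\ell_k$.
	\item[Step 4] Set $H^{k+1}=H^k+\gamma_k(G^k-H^k)$ with $\gamma_k=2/(k+2)$. Increase $k$ by one and go to Step 1.
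\end{description}

\begin{remark}\label{well}
	Each $H^k$ is a convex combination of maps given by Proposition \ref{oracle}. Hence $|H^k-F|\le\eta$ and $\|JH^k\|\le2\sqrt m$. By Proposition \ref{merit}(i), $T^k$ is $\ell_k$-Lipschitz and bounded by $3\sqrt m$, so Step 3 is well defined.
\end{remark}

\section{Convergence analysis}

\subsection{Analysis of the smoothing algorithm}

The following estimate is the usual conditional gradient recursion \cite{FW,J}, applied at each point separately. As in Blackwell's approachability theorem \cite{B}, the matrices $JG^k(x)$ need not be close to the target set. Only their average is.

\begin{proposition}\label{rate}
	For all $x$ and $1\le k\le N$,
	\[
		\Theta(x,JH^k(x))\le2\eta+\frac{32m}{k+2},\qquad \ell_k\le(35m/\varepsilon)^{6(k+1)}.
	\]
\end{proposition}
\begin{proof}
	Fix $x$, and write $\theta_k=\Theta(x,JH^k(x))$. Let $B$ be the matrix that Proposition \ref{oracle}(ii) provides for $G^k$. By convexity and Proposition \ref{merit}(ii),
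	\[
		\langle T^k,JG^k-JH^k\rangle\le\eta+\langle T^k,B-JH^k\rangle\le\eta+\Theta(x,B)-\theta_k\le2\eta-\theta_k .
	\]
	Since $\|JG^k-JH^k\|\le4\sqrt m$, Proposition \ref{merit}(i) implies
	\[
		\theta_{k+1}-2\eta\le(1-\gamma_k)(\theta_k-2\eta)+8m\gamma_k^2 .
	\]
	The first bound follows by induction, starting from $\gamma_0=1$.

	For the second, put $\Gamma=5\cdot10^4m^4\eta^{-3}\le(35m/\varepsilon)^6$. Proposition \ref{oracle}(i) gives $\ell_0\le\Gamma$ and $\ell_{k+1}\le\Gamma\ell_k$.
\end{proof}

\begin{theorem}\label{main}
	For $m\ge1$ and $\varepsilon\in(0,1)$ there is a number
	\[
		\kappa(m,\varepsilon)\le(2m/\varepsilon)^{cm/\varepsilon^2}
	\]
	with the following property. For every $n$, every $1$-Lipschitz map $F:\R^n\to\R^m$ and every $\delta>0$, there is a differentiable map $H:\R^n\to\R^m$ such that
	\begin{enumerate}
		\item[(i)] $|H(x)-F(x)|\le\delta$ for all $x$;
		\item[(ii)] $\dist(JH(x),\partial_\delta F(x))\le\varepsilon$ for all $x$;
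		\item[(iii)] $JH$ is Lipschitz with constant $\kappa(m,\varepsilon)/\delta$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	Let $\bar F$ be a mollification of $F$ with radius $\delta/2$. It is smooth and $1$-Lipschitz, $|\bar F-F|\le\delta/2$, and $\partial_{\delta/2}\bar F(x)\subseteq\partial_\delta F(x)$.

	Put $\rho=\delta/(2\sqrt m)$, apply the algorithm to $\bar F(\rho\,\cdot)/\rho$, and let $H=\rho H^N(\cdot/\rho)$. Remark \ref{well} gives (i). Proposition \ref{rate} gives $\Theta(x,JH^N(x))\le\varepsilon^2/8$, so (ii) follows from Proposition \ref{merit}(iii). Finally, $\Lip(JH)\le\ell_N/\rho$, which is (iii).
\end{proof}

By (ii), any convex constraint satisfied by the Jacobians of $F$ near $x$ is satisfied by $JH(x)$ up to $\varepsilon$. In particular, $H$ is $(1+\varepsilon)$-Lipschitz. Because $n$ does not enter, such conclusions pass to infinite dimensions.

\begin{corollary}
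	Let $X$ be a Hilbert space and $Y$ a finite-dimensional normed space. For every $\varepsilon>0$, each $1$-Lipschitz map $F:X\to Y$ is a uniform limit of $(1+\varepsilon)$-Lipschitz maps with Lipschitz Fr\'echet derivative.
\end{corollary}
\begin{proof}
	Fix $\delta>0$ and a Euclidean norm on $Y$. For a finite-dimensional subspace $V\subseteq X$, the operators $V\to Y$ of norm at most $1$ form a closed convex set. Theorem \ref{main}, with rescaled parameters, therefore gives a $(1+\varepsilon)$-Lipschitz map $H_V:V\to Y$ within $\delta$ of $F$ such that
	\[
		|H_V(x+d)+H_V(x-d)-2H_V(x)|\le L|d|^2,
	\]
	where $L$ does not depend on $V$. Take the pointwise limit along an ultrafilter that refines the inclusion order on the subspaces. All three estimates persist. Each component of the limit is continuous, semiconvex and semiconcave, so it has a Lipschitz derivative \cite{LL}.
\end{proof}

\subsection{Analysis of the smoothed vector problem}

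Both $C$-convexity and condition (A) are statements about the Taylor remainder
\[
	R_F(z,d)=F(z+d)-F(z)-JF(z)d .
\]
Averaging over widely separated scales lets us control this remainder as well.

\begin{theorem}\label{remainder}
	At the price of replacing $\kappa(m,\varepsilon)$ by $(2m/\varepsilon)^{cm/\varepsilon^3}$, the map $H$ of Theorem \ref{main} can be chosen so that, for all $x$ and $d$,
	\[
		\dist\Big(R_H(x,d),\ \cco\big(\{0\}\cup\{R_F(z,d):|z-x|<\delta\}\big)\Big)\le\varepsilon|d| .
	\]
	Here $z$ ranges over points of differentiability of $F$.
\end{theorem}
\begin{proof}
	Let $\beta=\varepsilon/9$, $\kappa=\max\{1,\kappa(m,\beta)\}$ and $\delta_j=\delta(\beta^2/\kappa)^{j-1}$ for $j=1,\dots,\lceil1/\beta\rceil$. Let $H^{(j)}$ be given by Theorem \ref{main} with parameters $\beta$ and $\delta_j$, and let $H$ be the average of these maps. Properties (i)--(iii) hold for $H$ with the stated constant. Fix $x$ and $d\ne0$.

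	If $|d|\le\beta\delta_j/\kappa$, then (iii) gives $|R_{H^{(j)}}(x,d)|\le\beta|d|$.

	If $\delta_j\le\beta|d|$, then $H^{(j)}(x+d)-H^{(j)}(x)$ is within $4\delta_j$ of $F(z+d)-F(z)$ whenever $|z-x|<\delta_j$. By (ii), $R_{H^{(j)}}(x,d)$ is then within $5\beta|d|$ of the closed convex hull of the vectors $R_F(z,d)$.

	If the first case fails for $j$, the second holds for all larger indices. So at most one index is in neither case. Its remainder has norm at most $4|d|$, and its weight is at most $\beta$. The total error is at most $9\beta|d|$.
\end{proof}

\begin{corollary}\label{order}
	Let $F$ and $H$ be as in Theorem \ref{remainder}, and let $\Omega_\delta$ be the open $\delta$-neighborhood of $\Omega$. For every cone $C$, every $e$ satisfying \eqref{unit} and all $x,y\in\Omega$, the following statements hold.
	\begin{enumerate}
		\item[(i)] If $F$ is $C$-convex on $\Omega_\delta$, then
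		\[
			JH(x)(y-x)\preceq_C H(y)-H(x)+\varepsilon|y-x|e .
		\]
		\item[(ii)] If $F$ satisfies {\rm(A)} on $\Omega_\delta$ with constant $L_0$, then
		\[
			H(y)-H(x)\preceq_C JH(x)(y-x)+\big(\tfrac{L_0}2|y-x|^2+\varepsilon|y-x|\big)e .
		\]
	\end{enumerate}
\end{corollary}
\begin{proof}
	Let $d=y-x$. The remainders $R_F(z,d)$ with $|z-x|<\delta$ lie in $C$ in case (i), and in $\frac{L_0}2|d|^2e-C$ in case (ii). Both sets are closed and convex and contain $0$. Apply Theorem \ref{remainder} and \eqref{unit}.
\end{proof}

\begin{remark}
	Part (ii) gives an approximate answer to the question of \cite{CYZ}. Condition (A) does not imply that the Jacobian is Lipschitz. Nevertheless, for any cone, a Lipschitz map satisfying (A) is close to a map with Lipschitz Jacobian that obeys almost the same descent inequality. The bounds do not depend on $n$.
\end{remark}

We now apply the CondG algorithm of \cite{CYZ}, with its adaptive step size, to the map $H$ of Theorem \ref{main}. Put $L=\kappa(m,\varepsilon)/\delta$ and choose $x^0\in\Omega$. At iteration $k$, stop if $v_H(x^k)\ge-\varepsilon D$. Otherwise let $s^k$ attain $v_H(x^k)$, and set
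\[
	d^k=s^k-x^k,\qquad t_k=\min\Big\{1,\frac{|v_H(x^k)|}{L|d^k|^2}\Big\},\qquad x^{k+1}=x^k+t_kd^k .
\]

\begin{theorem}\label{condg}
	Let $F:\R^n\to\R^m$ be $1$-Lipschitz. The method stops after at most $4\max\{1/\varepsilon,\,LD/\varepsilon^2\}$ steps, at a point $x\in\Omega$ with the following properties.
	\begin{enumerate}
		\item[(i)] $F(x)\preceq_C F(x^0)+2\delta e$.
		\item[(ii)] There is $B\in\partial_\delta F(x)$ such that $\varphi_C(B(s-x))\ge-2\varepsilon D$ for all $s\in\Omega$.
		\item[(iii)] If $F$ is $C$-convex on $\Omega_\delta$, then no $s\in\Omega$ satisfies $F(s)\prec_C F(x)-2(\delta+\varepsilon D)e$.
	\end{enumerate}
	Statements {\rm(ii)} and {\rm(iii)} hold at every $x\in\Omega$ with $v_H(x)\ge-\varepsilon D$, and hence at every stationary point of $H$.
\end{theorem}
\begin{proof}
	We have $JH(x^k)d^k\preceq_C v_H(x^k)e$. By \eqref{descent}, each step satisfies
	\[
		H(x^{k+1})-H(x^k)\preceq_C-\tfrac12t_k|v_H(x^k)|e\preceq_C-\tfrac12\min\{\varepsilon D,\varepsilon^2/L\}e .
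	\]
	Since $H$ is $2$-Lipschitz, $-2De\preceq_C H(x^k)-H(x^0)$. This bounds the number of steps. Statement (i) follows from $H(x)\preceq_C H(x^0)$ and $|H-F|\le\delta$.

	For (ii), choose $B\in\partial_\delta F(x)$ within $\varepsilon$ of $JH(x)$, and use that $\varphi_C$ is $1$-Lipschitz.

	Suppose that $F$ is $C$-convex on $\Omega_\delta$. At points of differentiability $z$ with $|z-x|<\delta$,
	\[
		JF(z)(s-x)\preceq_C F(z+s-x)-F(z)\preceq_C F(s)-F(x)+2\delta e .
	\]
	The same upper bound therefore holds for $B(s-x)$, and (iii) follows from (ii).
\end{proof}

\begin{remark}
	Theorem \ref{condg} counts iterations on $H$, not evaluations of $F$. Computing $H$ involves the global extrema in Lemma \ref{ll}. Even for $m=1$, efficient black-box smoothing of Lipschitz functions cannot be dimension-free under the assumptions of \cite[Theorem 2]{KS}.
\end{remark}

\subsection{Analysis of the dependence on the accuracy}

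Let $\kappa^*(m,\varepsilon)$ be the infimum of the constants for which the conclusion of Theorem \ref{main} holds. Lemma \ref{ll} gives $\kappa^*(1,\varepsilon)\le7$. We show that the vector case behaves very differently.

Call $P:\R^p\to\R^m$ \emph{normalized} if it is $1$-Lipschitz and $|P|\le1$. Let $\mathcal K(P)$ be the closed convex hull of $0$ and all Jacobians of $P$. A differentiable map $H:\R^p\to\R^m$ is a \emph{$(\theta,\varepsilon)$-model} of $P$ if $|H-P|\le\theta$ on the closed unit ball and $\dist(JH,\mathcal K(P))\le\varepsilon$ everywhere. Let $\Lambda(P;\theta,\varepsilon)$ be the infimum of $\Lip(JH)$ over all such models. It is nonincreasing in $\theta$ and $\varepsilon$.

The next lemma makes a hard map harder. It ties many copies of $P$ to their normalized sum, so that the approximation errors of the copies must add up. Sums of kinks in orthogonal directions are a classical obstruction to smoothing (cf. \cite{NS}), and dyadic splitting is a standard way to treat approximately additive maps (cf. \cite{KP}). The additional ingredient is a component $W$ whose gradient records the position. It makes the construction repeatable.

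\begin{lemma}\label{amp}
	Let $P:\R^p\to\R^m$ be normalized. Let $h\ge1$ be an integer, $b=2^{h/2}$ and $K=cmh^4$, with $c$ large enough. There is a normalized map $P'$ with values in $\R^{3m+1}$ such that
	\[
		\Lambda(P';\theta,\varepsilon)\ge\frac bK\,\Lambda\big(P;K(\theta+\varepsilon b),K\varepsilon\big),\qquad\forall\theta,\varepsilon>0 .
	\]
\end{lemma}
\begin{proof}
	\emph{Step 1: maps attached to a tree.} Consider the complete binary tree of depth $h$, which has $b^2$ leaves. Identify a node $\nu$ with the set of leaves below it, and let $|\nu|$ be their number. Give each leaf $i$ a variable $x_i\in\R^p$, and put
	\[
		P_\nu(x)=|\nu|^{-1/2}\sum_{i\in\nu}P(x_i).
	\]
	Starting from the root, choose unit vectors $a_\nu\in\R^2$ such that the children $\nu',\nu''$ of each internal node $\nu$ satisfy $a_{\nu'}\perp a_{\nu''}$ and $a_\nu=(a_{\nu'}+a_{\nu''})/\sqrt2$. Define $Z_\nu(x)\in\R^{m\times2}$ and $Y_\nu(x)\in\R^m$ by
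	\begin{align*}
		Z_\nu&=P_{\nu'}a_{\nu'}^\top+P_{\nu''}a_{\nu''}^\top,& Y_\nu&=0&&\text{for an internal node }\nu,\\
		Z_i&=P(x_i)a_i^\top,& Y_i&=P(x_i)&&\text{for a leaf }i .
	\end{align*}
	These maps are $1$-Lipschitz, and $\|Z_\nu\|\le\sqrt{|\nu|}$. If $\mu$ is the parent of $\nu$, then
	\begin{equation}\label{link}
		Z_\mu a_\nu=P_\nu=Z_\nu a_\nu .
	\end{equation}

	\emph{Step 2: joining the maps.} Give each nonroot node $\nu$ a real variable $u_\nu$. Mark these nodes independently, $\nu$ with probability $\min\{1,\max\{0,u_\nu/b\}\}$. A walk starts at the root. It moves to the marked child as long as exactly one child is marked, and otherwise stops. Let $\sigma$ be the stopping node. Consider the events
	\[
		S_\nu=\{\sigma=\nu\},\qquad E_\nu=\{\text{the walk visits the parent of $\nu$, and no sibling or child of $\nu$ is marked}\},
	\]
	the latter for nonroot $\nu$. Give each event $E$ in these two families a real variable $\tau_E$, and let $[\tau_E]$ be its projection onto $[0,b]$. Define $F=(Z,Y,W)$, with values in $\R^{3m+1}$, by
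	\[
		Z=\E_uZ_\sigma(x),\qquad Y=\E_uY_\sigma(x),\qquad W=\sum_E[\tau_E]\,\mathbb P_u(E).
	\]

	At most $2h+1$ of the events occur at the same time. Hence $|F|\le chb$, and $F$ is $ch$-Lipschitz in $(x,\tau)$. For $0<u_\nu<b$, the derivative $b\,\partial F/\partial u_\nu$ is the expected effect of changing $\nu$ from unmarked to marked. Outside $[0,b]$ it is zero. This effect has norm at most $chb$. It vanishes unless $\nu$ is a child of the root or the walk visits the grandparent of $\nu$, and each walk admits at most $4h$ such nodes. So $\sum_\nu|\partial F/\partial u_\nu|\le ch^2$, and $F$ is $M$-Lipschitz with $M=ch^2$.

	Put $r=b\sqrt{h+2}$ and $P'=F(r\,\cdot)/(rM)$. For a large enough constant in $M$, this map is normalized. Let $H'$ be a $(\theta,\varepsilon)$-model of $P'$, and set $H=rMH'(\cdot/r)=(H^Z,H^Y,H^W)$. With $\delta=rM\theta$ and $\bar\varepsilon=M\varepsilon$, we have
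	\[
		|H-F|\le\delta\ \text{ on the ball of radius }r,\qquad\dist(JH,\mathcal K(F))\le\bar\varepsilon\ \text{ everywhere}.
	\]
	All points used below lie in this ball.

	\emph{Step 3: an estimate along segments.} Let $\lambda$ be a linear functional of $(Z,Y)$ with norm at most $2$. Let $w$ be a vector in the $(x,u)$-space, $E$ one of the events, and $\gamma>0$. Suppose that
	\begin{equation}\label{hyp}
		|\lambda(\partial_wF)|\le\gamma\big(1-\mathbb P_u(E)\big)\quad\text{almost everywhere},
	\end{equation}
	and that $\mathbb P_u(E)=1$ on a segment $[z,z+w]$. We claim that
	\begin{equation}\label{seg}
		|\lambda(H(z+w,0)-H(z,0))|\le2\gamma\delta/b+\bar\varepsilon(2|w|+\gamma+4b).
	\end{equation}

	Indeed, $\partial W/\partial\tau_E\le\mathbb P_u(E)$. So the Jacobians of $F$ satisfy
	\[
		|\lambda(\partial_wF)|\le\gamma(1-\partial W/\partial\tau_E),\qquad\partial(Z,Y)/\partial\tau_E=0 .
	\]
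	These constraints are closed and convex, and the zero matrix satisfies them. They therefore hold on $\mathcal K(F)$. It follows that
	\[
		|\lambda(\partial_wH)|\le\gamma(1-\partial H^W/\partial\tau_E)+\bar\varepsilon(2|w|+\gamma),\qquad|\lambda(\partial H/\partial\tau_E)|\le2\bar\varepsilon .
	\]
	Integrate the first inequality along the segment and average over $\tau_E\in[0,b]$, keeping the other $\tau$-variables at zero. Over this interval $W$ increases by $b$, so the average of $1-\partial H^W/\partial\tau_E$ is at most $2\delta/b$. By the second inequality, returning both endpoints to $\tau_E=0$ costs at most $4\bar\varepsilon b$. This proves \eqref{seg}.

	\emph{Step 4: the errors add up.} Let $u^\nu$ equal $b$ on the nonroot nodes of the path from the root to $\nu$, and $0$ elsewhere. Then $\sigma=\nu$ surely. For a leaf $i$, let $g^i(x_i)$ be the restriction of $H^Y$ to $u=u^i$ and $\tau=0$, with all other $x$-variables equal to zero.

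	Fix a coordinate $j\le m$. Let $o_{ij}$ be the oscillation of $(g^i-P)_j$ on the unit ball, with the maximum attained at $x_i^+$ and the minimum at $x_i^-$. Let $x^{\nu,\pm}$ have blocks $x_i^\pm$ for $i\in\nu$, and zero blocks otherwise. Define
	\[
		\beta_\nu=\big((H^Z-Z)(x^{\nu,+},u^\nu,0)\,a_\nu-(H^Z-Z)(x^{\nu,-},u^\nu,0)\,a_\nu\big)_j .
	\]
	We apply \eqref{seg} to three kinds of segments. In (a) and (b), $\mu$ is the parent of $\nu$ and $\lambda=(Za_\nu)_j$.
	\begin{enumerate}
		\item[(a)] Move from $x^{\mu,\pm}$ to $x^{\nu,\pm}$ at $u=u^\mu$. By \eqref{link}, $Z_\mu a_\nu$ does not depend on the blocks that change. Thus \eqref{hyp} holds with $E=S_\mu$ and $\gamma=\sqrt{|\nu|}$.
		\item[(b)] Move from $u^\mu$ to $u^\nu$ at $x=x^{\nu,\pm}$. The event $E_\nu$ does not depend on the mark of $\nu$. On $E_\nu$, changing this mark switches $\sigma$ between $\mu$ and $\nu$, which has no effect on $\lambda$ by \eqref{link}. Off $E_\nu$, it either leaves $\sigma$ unchanged or moves it within the subtree of $\mu$. Thus \eqref{hyp} holds with $E=E_\nu$ and $\gamma=2\sqrt{|\mu|}$.
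		\item[(c)] For a leaf $i$, move from $x^{i,-}$ to $x^{i,+}$ at $u=u^i$, with $\lambda=(Y-Za_i)_j$. Since $Y_i=Z_ia_i$, \eqref{hyp} holds with $E=S_i$ and $\gamma=4$.
	\end{enumerate}
	In each case $\lambda(F)$ is constant on the segment and $|w|\le2b$. Put $\Delta=\delta/b+\bar\varepsilon b$. From (a), (b) and $a_\mu=(a_{\mu'}+a_{\mu''})/\sqrt2$, we get
	\[
		\bigg|\frac{\beta_\mu}{\sqrt{|\mu|}}-\frac12\bigg(\frac{\beta_{\mu'}}{\sqrt{|\mu'|}}+\frac{\beta_{\mu''}}{\sqrt{|\mu''|}}\bigg)\bigg|\le c\Delta .
	\]
	From (c), we get $|o_{ij}-\beta_i|\le c\Delta$. At the root, $|\beta_\mu|/\sqrt{|\mu|}\le2\delta/b$. Descending through the $h$ levels, we conclude that the average of $o_{ij}$ over the leaves is at most $ch\Delta$.

	Summing over $j$, we find a leaf $i$ with $\sum_jo_{ij}\le cmh\Delta\le K(\theta+\varepsilon b)$. The derivative of $Y$ with respect to $x_i$ is $\mathbb P_u(S_i)JP(x_i)$, which belongs to $\mathcal K(P)$. Hence $\dist(Jg^i,\mathcal K(P))\le\bar\varepsilon\le K\varepsilon$. After subtraction of a constant, $g^i$ is therefore a $(K(\theta+\varepsilon b),K\varepsilon)$-model of $P$. Finally,
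	\[
		\Lip(Jg^i)\le\Lip(JH)=\frac Mr\Lip(JH')\le\frac Kb\Lip(JH'),
	\]
	and the proof is complete.
\end{proof}

\begin{theorem}\label{lower}
	Let $k\ge1$ and $m=(3^{k+1}-1)/2$. There is $c_k>0$ such that, for all sufficiently small $\varepsilon>0$,
	\[
		\kappa^*(m,\varepsilon)\ge\varepsilon^{-k}\big(\log(1/\varepsilon)\big)^{-c_k}.
	\]
\end{theorem}
\begin{proof}
	Let $P^0(x)=\min\{|x|,1\}$ on $\R$. A model with $\theta\le1/4$ satisfies $H(1)+H(-1)-2H(0)\ge1$. Hence $\Lambda(P^0;1/4,\varepsilon')\ge1$ for every $\varepsilon'$.

	Apply Lemma \ref{amp} $k$ times with the same $h$. This produces a normalized map $P^k$ with values in $\R^m$. We may use $K=cmh^4$ in every application. Starting from $\theta=\varepsilon b$, induction gives
	\[
		\Lambda(P^k;\varepsilon b,\varepsilon)\ge(b/K)^k\,\Lambda\big(P^0;(k+1)K^k\varepsilon b,\,K^k\varepsilon\big).
	\]
	Take the largest $h$ for which $(k+1)K^k\varepsilon b\le1/4$. Then $h\le2\log_2(1/\varepsilon)$, and $\varepsilon b$ is at least $(\log(1/\varepsilon))^{-4k}$ times a positive constant depending on $k$.

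	Any map satisfying (i) and (ii) of Theorem \ref{main} for $F=P^k$ and $\delta=\varepsilon b$ is an $(\varepsilon b,\varepsilon)$-model of $P^k$. Therefore $\kappa^*(m,\varepsilon)\ge\varepsilon b\,(b/K)^k$, which gives the assertion.
\end{proof}

\begin{remark}
	For $k=1$, the theorem shows that $\kappa^*(4,\varepsilon)\to\infty$ as $\varepsilon\to0$. So the exact inclusion $JH(x)\in\partial_\delta F(x)$, which convolution provides, is incompatible with a constant independent of $n$. For general $k$, the map $P^k$ has $n=O(b^{2k})$ variables. On these maps, the factor $\sqrt n$ of convolution is thus optimal up to logarithms, even though an error of about $n^{-1/(2k)}$ is allowed in the Jacobian.
\end{remark}

\section{Conclusion}

We have shown that a Lipschitz map into $\R^m$ can be smoothed with a constant independent of the number of variables, while its Jacobian stays within a prescribed distance $\varepsilon>0$ of the Goldstein Jacobian. The smoothed map satisfies condition (A) for every ordering cone, and its stationary points are approximately stationary for the original problem. The price is a dependence on $\varepsilon$ that is absent in the scalar case and cannot be a polynomial of degree independent of $m$.

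Three questions remain open. First, the bounds of Theorems \ref{main} and \ref{lower} are far apart, and we do not know whether $\kappa^*(m,\varepsilon)$ is polynomial in $1/\varepsilon$ for each fixed $m$. Second, the maps in our lower bound are not cone-convex, so a better constant may be available for $C$-convex objectives. Third, Corollary \ref{order} retains $C$-convexity only up to a first-order error. We do not know whether, on a bounded feasible set, it can be retained exactly with a constant independent of $n$.

\end{document}
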